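\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\paragr}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Identifiability Implies Efficient Regression\\ under Hidden Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study truncated linear regression when the truncation is hidden. The response $y_i=w^Tx_i+\eps_i$ is revealed only if it lands in a set $S_i$, which is unknown and may be chosen adversarially for each sample. The covariates $x_i\in\R^k$ are arbitrary. The learner knows only a family of possible noise laws and truncation rules, with exponential tails and survival probability bounded from below.

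We prove a dichotomy that holds for \emph{every} such family. Either a single location parameter cannot be estimated consistently, or regression can be solved to any fixed accuracy in polynomial time, in every dimension and for every design. If the family also has an estimating equation that is valid near the truth, we obtain a root-$n$ rate in polynomial time. For bounded, well-conditioned covariates the error is then $O(\sqrt{k\log n/n})$ once $n\ge\poly(k)$. Without the extra condition, a polynomial dependence on the accuracy is impossible under standard lattice assumptions.

For the classical families we find the minimax rate up to logarithmic factors and attain it in polynomial time. Under Gaussian noise, hidden intervals with survival probability $\frac12+\gamma$ give error $\tilde\Theta(\sqrt{k/(\gamma^3n)})$ for $n\ge k/\gamma^5$. This includes truncation of $(x,y)$ to an unknown convex set of any complexity. Below $\frac12$, no estimator is consistent. Hidden lower thresholds give error $\tilde O(\sqrt{k/(an)})$ for every survival probability $a$, and this is also tight. Both algorithms extend to unknown non-Gaussian noise.
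\end{abstract}

\section{Introduction}

Data are often filtered before anyone analyzes them. A survey enrolls a family only if its income is below an eligibility limit. A telescope records a star only if it is bright enough. A wage is observed only if it exceeds the worker's reservation wage. In many such cases the cutoff changes from one individual to the next, and nobody records it.

The basic model for this phenomenon is \emph{truncated linear regression} \cite{Tob58,HW77}, in which a pair $(x,y)$ with $y=w^Tx+\eps$ is kept only if $y\in S$. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ19} gave the first polynomial-time estimator for it. Their estimator has error $\tilde O(\sqrt{k/n})$ and needs no distributional assumption on the covariates. It does need standard Gaussian noise, and one set $S$ that is known to the algorithm.

Much of the later work tries to do without knowledge of the set. If nothing is known about it, estimation is impossible \cite{DGTZ18}. The known algorithms therefore assume a single set of low complexity, together with Gaussian \cite{KTZ19,LMZ24,VW26} or sub-Gaussian \cite{KMKC26} covariates. This leaves a general question: \emph{which kinds of unknown truncation can be undone at all, and which of them can be undone in polynomial time?}

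We answer this question in a model where every sample has its own hidden set $S_i$. There is no bound on the complexity of the map $i\mapsto S_i$, so the sets cannot be learned. The covariates and the vector $w$ are arbitrary. Our assumptions, stated formally in Section~\ref{sec:model}, are the following.
\begin{description}
\item[Assumption I:] each sample survives with probability at least a constant $a$. This is Assumption~I of \cite{DGTZ19}.
\item[Assumption II:] the noise has exponential tails, and the pair formed by the noise law and the shifted set $S_i-w^Tx_i$ belongs to a known family. An example is ``Gaussian noise and any interval''.
\end{description}

Call a family \emph{identifiable} if, in the problem with $k=1$ and all $x_i=1$, the adversary cannot make two values of $w$ produce the same data. This is clearly necessary for consistent estimation. Our main result, Theorem~\ref{thm:main}, is that it is also sufficient for polynomial-time estimation to any fixed accuracy, in every dimension and for every design. If the family also has a locally valid estimating equation, then polynomial time suffices for a root-$n$ rate. Under the conditions of \cite{DGTZ19} on the covariates, and for $n\ge\poly(k)$, we recover their rate $\sqrt{k\log n/n}$.

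For example, let the noise be standard Gaussian, and let each $S_i$ be an \emph{arbitrary measurable set} that contains the points within distance $\frac12$ of $w^Tx_i$. Such sets can delete more than $60\%$ of the data, in a different pattern for each sample. Theorem~\ref{thm:main} gives the parametric rate for this family in polynomial time.

\paragr{Hidden Intervals and Half-Lines.} The exponents in the general theorem depend on the family. For the families met most often in practice we give a second algorithm, which needs only $\tilde O(k)$ samples and is minimax optimal up to logarithmic factors. For Gaussian noise and large $n$, Theorems~\ref{thm:main}--\ref{thm:lower} give the following picture. All upper bounds are attained in polynomial time.
\begin{center}
\begin{tabular}{lll}
hidden sets & survival probability & best possible error\\ \hline
half-lines $[\tau_i,\infty)$ & any $a>0$ & $\tilde\Theta(\sqrt{k/(an)})$\\
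intervals & $a=\frac12+\gamma$, $\gamma>0$ & $\tilde\Theta(\sqrt{k/(\gamma^3n)})$\\
intervals & $a=\frac12$ & any fixed accuracy, but $\Omega((k/n)^{1/5})$\\
intervals & $a<\frac12$ & bounded away from $0$\\
unions of two intervals & any $a<1$ & bounded away from $0$
\end{tabular}
\end{center}
The second row covers truncation of $(x,y)$ to any unknown convex subset of $\R^{k+1}$. The first row covers any unknown subset that is closed upward in $y$.

Section~\ref{sec:prelim} contains preliminaries and Section~\ref{sec:model} defines the model. Section~\ref{sec:general} proves the general theorem. Section~\ref{sec:intervals} treats intervals and half-lines, and Section~\ref{sec:lower} gives the lower bounds.

\subsection{Overview of the Techniques}

Since the sets are unknown, we cannot evaluate a likelihood. We compare candidate predictions in pairs instead. The first step is to show that identifiability is always witnessed by a \emph{polynomial} $\Gamma(r,r')$ in the residuals of two candidates. Its mean is negative if the first candidate is correct. If the second is correct, its mean is essentially at least the squared error of the first. Minimizing over $w$ the maximum over $w'$ of $\sum_i\Gamma(y_i-w^Tx_i,\,y_i-w'^Tx_i)$ is then a natural estimator, but it is not convex.

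We relax both players. A player now chooses, for each sample, a measure on possible predictions. The only link between samples is that the $j$-th moments of these measures must be a low-degree polynomial function of $x_i$. The game becomes bilinear, and only one-dimensional moment problems have to be solved. The strategies span a space of dimension $\poly(k)$, so the payoff concentrates for every design.

The strategies that cannot be beaten give a convex set of predictions. Every point of this set has small error under all quadratic reweightings of the samples. Weighting by the squared error itself shows that large errors carry only a small share of the total squared error. A locally valid estimating equation therefore points toward the truth on the whole set, and projected descent finishes the job. The plan of descending inside a data-dependent convex set comes from \cite{DGTZ19}.

For intervals and half-lines we avoid high-degree polynomials. Here some window of noise values is never truncated, and the residuals in that window give an unbiased estimating equation. The difficulty is that a badly predicted sample may never land in the window, so it exerts no pull. A second test pulls such samples back, but it is biased on the other samples. We would like to give it a weight proportional to the squared error of each sample, which we do not know. However, the squared errors are a feasible point of a semidefinite program, and we show that the optimal point of that program works just as well.

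\subsection{Further Related Work}

The estimator of \cite{DGTZ19} has been extended to sparse coefficients \cite{DRZ20} and to unknown variance \cite{DSYZ21}, with the set still known. For an unknown set in $\R^{k+1}$ and Gaussian covariates, \cite{LMZ24}, building on \cite{KTZ19}, obtain accuracy $\eta$ in time $k^{\poly(1/\eta)}$ when the Gaussian surface area is bounded; see \cite{DKPZ24} for a related lower bound. V\'ari-Kakas and Wiedmer \cite{VW26} obtain time $k^{O(r)}/\eta^2$ when the boundary of the set lies in an algebraic surface of degree $r$. Neither bound is polynomial for general convex sets. Kouridakis et al.\ \cite{KMKC26} handle sub-Gaussian covariates and one unknown union of intervals that does not depend on $x$. Verchand et al.\ \cite{VPHK26} allow any selection probability that is bounded below, and obtain nearly optimal logarithmic rates for Gaussian covariates.

The algorithms of \cite{KTZ19,LMZ24,VW26,KMKC26} need only the overall survival probability to be bounded below. We need this for each sample. In exchange, we drop the assumptions on the covariates and on how the truncation varies with them. Our results also do not replace \cite{DGTZ19}, whose known set need not belong to an identifiable family.

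The idea of using only an untruncated window of residuals is classical. It underlies Powell's symmetric trimming \cite{Pow86}, Lee's mode regression \cite{Lee89,Lee93} and identification at infinity \cite{Cha86}. The estimators of Powell and Lee use known truncation points and optimize non-convex objectives. Nelson \cite{Nel77} treats unobserved thresholds that follow a parametric model. The exponent $1/5$ in our critical case is the one known from mode estimation \cite{Has79}.

Estimation by pairwise tests is due to Le Cam and Birg\'e; see \cite{Bir06,BBS17}. These estimators are in general not computationally efficient. Our relaxation uses linearization \cite{AG11} and moment constraints \cite{Las01}. It is close in spirit to the sum-of-squares approach of turning identifiability proofs into algorithms \cite{KKM18}, but it needs no certifiable property of the covariates. Reweighting samples by a convex program appears in robust and semi-random regression \cite{CKMY21,KLLST23}. The rounding step in Section~\ref{sec:intervals} follows \cite{NRT99}.

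\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} The design $X$ is the $n\times k$ matrix with rows $x_i^T$, where $n\ge3$, and $U\subseteq\R^n$ is its column span. We measure error by
\[
\norm{w}_X=\norm{Xw}_2/\sqrt n .
\]
If $\frac1nX^TX\succeq b^2I$, then $\norm{w}_2\le\norm{w}_X/b$. We work with prediction vectors $u=Xw\in U$. The true one is $u^*=Xw^*$. The error of $u$ is $\Delta=u^*-u$, so its residuals are $y_i-u_i=\eps_i+\Delta_i$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z_+=\max\{z,0\}$.

\paragr{Model of Computation.} We count arithmetic operations on real numbers. We describe convex programs as if they were solved exactly. The ellipsoid method \cite{GLS88} solves them to exponentially small error in polynomial time, and such errors affect only the constants in our bounds. An algorithm that finds its feasible set empty outputs $0$.

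\section{Hidden Truncation Model}\label{sec:model}

The samples are produced in three steps.
\begin{enumerate}
\item An adversary fixes $w^*\in\R^k$, covariates $x_i\in\R^k$, noise densities $f_i$ and measurable sets $S_i\subseteq\R$.
\item Independently for each $i$, the noise $\eps_i$ is drawn from $f_i$ conditioned on $T_i=S_i-w^{*T}x_i$.
\item The learner receives $x_i$ and $y_i=w^{*T}x_i+\eps_i$, and nothing else.
\end{enumerate}
The \emph{survival probability} of sample $i$ is $\alpha_i=\int_{T_i}f_i$. The model includes random covariates and random sets drawn independently of the noise: condition on those that belong to the surviving samples. For one set $S\subseteq\R^{k+1}$, take $S_i=\{y:(x_i,y)\in S\}$.

\begin{assumption}[\textsc{Known Family}]\label{asp:family}
The pairs $(f_i,T_i)$ belong to a known family $\cF$. There are constants $a,A_0>0$ such that every $(f,T)\in\cF$ satisfies $\int_Tf\ge a$ and $f(z)\le A_0e^{-|z|}$.
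\end{assumption}

The adversary can choose the pairs at random, so the relevant object is a convex hull.

\begin{definition}[\textsc{Noise Class}]
A noise class is a nonempty, convex, $L^1$-closed set $\cQ$ of probability densities on $\R$ that are all bounded by $Ae^{-|z|}$ for some $A\ge1$. We write $\cQ(\cF)$ for the closed convex hull of the densities $f\mathbf 1_T/\int_Tf$ with $(f,T)\in\cF$.
\end{definition}

Under Assumption~\ref{asp:family}, $\cQ(\cF)$ is a noise class.

\begin{definition}[\textsc{Identifiable and Regular Classes}]\label{def:regular}
A noise class $\cQ$ is \emph{identifiable} if there are no $p\in\cQ$ and $t\ne0$ with $p(\cdot-t)\in\cQ$. It is \emph{regular} if there are a $1$-Lipschitz function $\psi:\R\to[-1,1]$ and a constant $c\in(0,1]$ such that
\[
\Delta\,\E_{\eps\sim p}\,\psi(\eps+\Delta)\ge c\Delta^2\qquad\text{for all }p\in\cQ\text{ and }|\Delta|\le c .
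\]
\end{definition}

Regularity is a local condition. For larger $|\Delta|$ the mean of $\psi$ may vanish or have the wrong sign. The following two examples are verified in Appendix~\ref{app:examples}.

\begin{lemma}\label{lem:examples}
Let the noise be standard Gaussian. If $\cF$ consists of all measurable sets containing $[-\frac12,\frac12]$, then $\cQ(\cF)$ is identifiable and regular. If $\cF$ consists of all intervals of mass at least $\frac12$, then $\cQ(\cF)$ is identifiable.
\end{lemma}

\section{Estimating the Parameters under Any Identifiable Family}\label{sec:general}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\cQ$ be a noise class, and let $y_i=w^{*T}x_i+\eps_i$, where the $\eps_i$ are independent with unknown densities $p_i\in\cQ$.
\begin{enumerate}
\item[(i)] If $\cQ$ is not identifiable, there is $t>0$ such that, for every $n$, no estimator has error below $t/2$ with probability $2/3$ on all instances with $k=1$ and $x_i=1$. If $\cQ=\cQ(\cF)$, this holds already for instances satisfying Assumption~\ref{asp:family}.
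\item[(ii)] If $\cQ$ is identifiable, then for every $\eta>0$ there are a constant $C$ and a $\poly(n,k)$-time algorithm with the following guarantee. For every $w^*$ and every design with $n\ge(2k)^C$, with probability at least $2/3$,
\[
\norm{\hat w-w^*}_X^2\le\eta .
\]
\item[(iii)] If $\cQ$ is identifiable and regular, there are a constant $C$ and a $\poly(n,k)$-time algorithm with the following guarantee. For every $w^*$ and every design, with probability at least $2/3$,
\[
\norm{\hat w-w^*}_X^2\le(k\log n)^C/n .
\]
If moreover $\norm{x_i}_\infty\le B$, $\frac1nX^TX\succeq b^2I$ and $n\ge(2kB/b)^C$, then with the same probability
\[
\norm{\hat w-w^*}_2\le\frac Cb\sqrt{\frac{k\log n}{n}} .
\]
\end{enumerate}
\end{theorem}

The algorithms, the constants and the exponents of the running times depend on $\cQ$, and in (ii) also on $\eta$. They come from a compactness argument and are not explicit. Theorem~\ref{thm:hard} shows that the dependence on $\eta$ in (ii) cannot be polynomial in general.

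\subsection{Projected Descent along a Vector Field}

Our update directions need not be gradients of convex functions. It is enough that they point toward $u^*$.

\begin{lemma}\label{lem:descent}
Let $\cD\subseteq U$ be a compact convex set of diameter $D$ that contains $u^*$. Let $0<\lambda\le\frac12$, $M\ge1$ and $K\ge0$. Suppose that $G:\cD\to\R^n$ satisfies $\norm{G(u)}_2\le M$ and
\[
\langle G(u),u^*-u\rangle\ge\lambda\norm{u^*-u}_2^2-K\qquad\text{for all }u\in\cD .
\]
Start anywhere in $\cD$, and repeatedly replace $u$ by the Euclidean projection of $u+G(u)/M^2$ onto $\cD$. After $\lceil M^2\log(1+D^2)/\lambda\rceil$ or more steps, $\norm{u^*-u}_2^2\le(K+1)/\lambda$.
\end{lemma}

\begin{proof}
Projection does not increase the distance to $u^*$. So the squared errors satisfy
\[
e_{t+1}\le(1-2\lambda/M^2)\,e_t+(2K+1)/M^2 .
\]
Hence $e_t\le e^{-2\lambda t/M^2}D^2+(K+\frac12)/\lambda$. After the stated number of steps the first term is at most $1\le1/(2\lambda)$.
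\end{proof}

\subsection{Outline of Proof of Theorem~\ref{thm:main}}

In Section~\ref{sec:poly} we turn identifiability into a polynomial that compares two predictions. In Section~\ref{sec:set} we use it to define a convex set that contains $u^*$ and only accurate predictions. In Section~\ref{sec:project} we show how to project onto this set. Any of its points proves (ii). In Section~\ref{sec:mainproof} we apply Lemma~\ref{lem:descent} on it to prove (iii).

\subsection{The Comparison Polynomial}\label{sec:poly}

\begin{lemma}\label{lem:gamma}
Let $\cQ$ be identifiable and let $\eta\in(0,1)$. There is a polynomial $\Gamma(r,r')$ such that, for all $\Delta\in\R$ and all $\eps$ with density in $\cQ$,
\[
\E\,\Gamma(\eps,\eps+\Delta)\le-\eta\qquad\text{and}\qquad\E\,\Gamma(\eps+\Delta,\eps)\ge\Delta^2-2\eta .
\]
\end{lemma}

\begin{proof}
Call a polynomial $g$ \emph{valid} if $\E g(\eps)\le0$ throughout $\cQ$, and put $\bar g(\Delta)=\inf_{\cQ}\E g(\eps+\Delta)$. This is an infimum of polynomials with bounded degrees and coefficients. So $\bar g$ is continuous and has polynomial growth.

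\emph{One shift.} Fix $\Delta\ne0$. The set $\cQ$ and its translate by $\Delta$ are disjoint. Both are bounded, closed and convex in the Hilbert space $L^2(e^{|z|}dz)$, and hence weakly compact. They are therefore strictly separated by a functional $p\mapsto\int gp$ with $g\in L^2(e^{-|z|}dz)$. Polynomials are dense in this last space, because its weight has a finite exponential moment. Since both sets are bounded, we may take $g$ to be a polynomial. After scaling $g$ and adding a constant, $g$ is valid and $\bar g(\Delta)\ge2$.

\emph{Large shifts.} Let $\sigma^2=\sup_{\cQ}\E\eps^2$ and $g_0(r)=r^2-\sigma^2$. Then $g_0$ is valid, and $\bar g_0(\Delta)\ge\Delta^2-2\sigma|\Delta|-\sigma^2\ge1$ for $|\Delta|\ge T:=3\sigma+1$.

\emph{All shifts.} By compactness, there are valid polynomials $g_1,\dots,g_m$ such that the open sets $\{\bar g_j>1\}$ cover $\{\sqrt{\eta/2}\le|\Delta|\le2T\}$. The continuous functions $c_j=4T^2(\bar g_j)_+$ then satisfy $\sum_{j\ge1}c_j\bar g_j\ge\Delta^2-\eta/2$ on $[-2T,2T]$. Approximate each $\sqrt{c_j}$ uniformly on this interval by a polynomial, and square it. This gives polynomials $P_j$, nonnegative on $\R$, with
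\[
\sum_{j\ge1}P_j(\Delta)\bar g_j(\Delta)\ge\Delta^2-3\eta/4\qquad\text{for }|\Delta|\le2T .
\]
Let $P_0(\Delta)=(2\Delta/(3T))^{2\ell}$ for a large integer $\ell$. For $|\Delta|\le T$ we have $|P_0\bar g_0|\le\eta/4$. For $|\Delta|\ge T$ we have $P_0\bar g_0\ge P_0\ge0$. For $|\Delta|\ge2T$, the function $P_0$ exceeds $\Delta^2+\sum_{j\ge1}P_j|\bar g_j|$, since the latter has polynomial growth and does not depend on $\ell$. Hence $\sum_{j\ge0}P_j\bar g_j\ge\Delta^2-\eta$ on all of $\R$.

Set $\Gamma(r,r')=\sum_{j\ge0}P_j(r-r')\,g_j(r)-\eta$. The first claim holds because $P_j\ge0$ and $g_j$ is valid. The second follows from the inequality just proved.
\end{proof}

\subsection{The Projection Set}\label{sec:set}

Fix $\eta$ and $\Gamma$ as in Lemma~\ref{lem:gamma}, and let $d$ be the degree of $\Gamma$. Let $\cP_j\subseteq\R^n$ be the space of vectors $(\pi(x_i))_{i\le n}$, where $\pi$ ranges over polynomials of degree at most $j$. Then $\dim\cP_{d+2}\le N:=(k+1)^{d+2}$. Put $R=1+\log(40An)$.

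We consider tuples $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_i$ is a nonnegative measure on $[y_i-R,y_i+R]$. We write $m_j(\mu)=(\int t^jd\mu_i(t))_{i\le n}$.

\begin{definition}[\textsc{Projection Set}]\label{def:set}
Let $\cM$ be the set of tuples of probability measures with $m_1(\mu)\in U$ and $m_j(\mu)\in\cP_j$ for $j\le d$. Let $\cM'$ be the set of tuples $\nu$ of measures of mass at most $1$ with $m_j(\nu)\in\cP_{j+2}$ for $0\le j\le d$. Define
\[
H(\mu,\nu)=\sum_{i=1}^n\iint\Gamma(y_i-t,\,y_i-t')\,d\mu_i(t)\,d\nu_i(t'),
\]
\[
\cD_K=\{m_1(\mu):\ \mu\in\cM\text{ and }H(\mu,\nu)\le K\text{ for all }\nu\in\cM'\}.
\]
\end{definition}

Since $H$ is linear in the first $d$ moments of $\mu$, the set $\cD_K$ is convex and compact.

\begin{lemma}\label{lem:set}
There is a constant $C_0=C_0(\cQ,\eta)$ such that, for $K=C_0NR^{2d}$, the following hold together with probability at least $0.9$.
\begin{enumerate}
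\item[(a)] $\norm{\eps}_\infty\le R-1$ and $u^*\in\cD_K$.
\item[(b)] For every $u\in\cD_K$ and every $q\in\cP_2\cap[0,1]^n$, we have $\sum_iq_i(\Delta_i^2-3\eta)\le2K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Gamma(z,z+s)=\sum_{j\le d}\beta_j(z)s^j$ and $\Gamma(z+s,z)=\sum_{j\le d}\tilde\beta_j(z)s^j$. Let $\xi_j\in\R^n$ have coordinates $\beta_j(\eps_i)-\E\beta_j(\eps_i)$, and define $\tilde\xi_j$ in the same way from $\tilde\beta_j$. These coordinates are independent and centered, and their variances are bounded in terms of $\cQ$ and $\eta$. If $\Pi$ is the orthogonal projection onto $\cP_{d+2}$, it follows that $\E\norm{\Pi\xi_j}_2^2$ and $\E\norm{\Pi\tilde\xi_j}_2^2$ are $O(N)$. Also $\Prob(\norm\eps_\infty>R-1)\le2nAe^{1-R}=0.05$. By Markov's inequality there is a constant $C_1$ such that, with probability at least $0.9$,
\[
\norm\eps_\infty\le R-1\qquad\text{and}\qquad\sum_j\big(\norm{\Pi\xi_j}_2+\norm{\Pi\tilde\xi_j}_2\big)\le C_1\sqrt N .
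\]
The rest of the proof is deterministic on this event.

Let $\nu\in\cM'$ have masses $q_i$, and let $z_j=(\int(u_i^*-t)^jd\nu_i(t))_{i\le n}$. Since $u_i^*$ is linear in $x_i$, the binomial theorem gives $z_j\in\cP_{j+2}$. Moreover $|u_i^*-t|\le2R$ on the support of $\nu_i$, so $\norm{z_j}_2\le(2R)^d(\sum_iq_i)^{1/2}$. Therefore, for a suitable $C_0$,
\begin{equation}\label{eq:dev}
\Big|\sum_j\langle z_j,\xi_j\rangle\Big|,\ \Big|\sum_j\langle z_j,\tilde\xi_j\rangle\Big|\ \le\ C_1(2R)^d\Big(N\sum_iq_i\Big)^{1/2}\ \le\ \eta\sum_iq_i+K-1 .
\end{equation}

For (a), let $\mu^*\in\cM$ consist of the point masses at the $u_i^*$. The first inequality of Lemma~\ref{lem:gamma} says that $\sum_j\E\beta_j(\eps_i)s^j\le-\eta$ for all $s$. Hence, for every $\nu\in\cM'$,
\[
H(\mu^*,\nu)\le-\eta\sum_iq_i+\sum_j\langle z_j,\xi_j\rangle\le K-1 .
\]

For (b), let $u=m_1(\mu)$ with $\mu$ as in Definition~\ref{def:set}. Because $q\in\cP_2$, both $(q_i\mu_i^*)_i$ and $(q_i\mu_i)_i$ belong to $\cM'$. Use the first as the opponent of $\mu$, and apply \eqref{eq:dev} to the second. With the second inequality of Lemma~\ref{lem:gamma}, this gives
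\[
K\ \ge\ \sum_iq_i\int\Gamma(\eps_i+u_i^*-t,\,\eps_i)\,d\mu_i(t)\ \ge\ \sum_iq_i\Big(\int(u_i^*-t)^2d\mu_i(t)-3\eta\Big)-K .
\]
By Jensen's inequality, the last integral is at least $\Delta_i^2$.
\end{proof}

\subsection{Projection to the Feasible Set}\label{sec:project}

We represent a tuple by the numbers $\int(y_i-t)^jd\mu_i(t)$ for $i\le n$ and $j\le d$, which are bounded by $R^d$. The conditions involving $U$ and $\cP_j$ are linear in these variables, and each $\cP_j$ has an explicit spanning set of size at most $N$. A finite sequence is the moment sequence of a nonnegative measure on a compact interval if and only if two explicit Hankel matrices are positive semidefinite \cite{KN77}. So $\cM$ and $\cM'$ are feasible regions of semidefinite programs of polynomial size. For a given $\mu$, maximizing $H(\mu,\cdot)$ over $\cM'$ is a semidefinite program. If its value exceeds $K$, the maximizer gives a violated linear constraint on $\mu$. This is a separation oracle.

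The ellipsoid method also needs the regions to contain balls within their affine constraints. On the event of Lemma~\ref{lem:set}, take the uniform distributions on $[u_i^*-\zeta,u_i^*+\zeta]$ for a small $\zeta=1/\poly(n)$. They form a point of $\cM$ that satisfies $H\le K-\frac12$ against all of $\cM'$, and whose Hankel matrices have eigenvalues at least $1/\poly(n)$. Halving these measures gives an interior point of $\cM'$. We can therefore find a point of $\cD_K$, and project onto $\cD_K$, in time $\poly(n,k)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\noindent\textbf{Part (i).} Let $p$ and $p(\cdot-t)$ both lie in $\cQ$. Exchanging their roles if needed, we may take $t>0$. The data have the same law for $w^*=t$ with noise $p$ as for $w^*=0$ with noise $p(\cdot-t)$. If $\cQ=\cQ(\cF)$, approximate each of the two densities within total variation $1/(10n)$ by a finite mixture from $\cF$, and draw the pairs $(f_i,T_i)$ independently from that mixture. The two laws of the data are then within total variation $0.2$. No output is within distance less than $t/2$ of both $0$ and $t$. So the two success probabilities sum to at most $1.2<4/3$.

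\paragr{Part (ii).} We may assume $\eta<1$. Apply Lemma~\ref{lem:set} with $\eta/4$ in place of $\eta$, and output any point of $\cD_K$. Taking $q_i=1$ gives $\norm\Delta_2^2/n\le3\eta/4+2K/n$. Since $K=O((2k)^{d+2}\log^{2d}n)$, this is at most $\eta$ when $n\ge(2k)^C$ and $C$ is large.

\paragr{Part (iii).} Let $\psi$ and $c$ be as in Definition~\ref{def:regular}, and let $G(u)=(\psi(y_i-u_i))_{i\le n}$. Write $\bar\psi_i(s)=\E\psi(\eps_i+s)$. By Hoeffding's lemma, the random functions
\[
F_i(s)=s\big(\psi(\eps_i+s)-\bar\psi_i(s)\big)+cs^2/4
\]
satisfy $\E e^{-cF_i(s)/2}\le1$. They are $O(R)$-Lipschitz on $[-2R,2R]$. By Lemma~\ref{lem:net} in the appendix, with probability at least $0.95$,
\begin{equation}\label{eq:local}
\langle G(u),\Delta\rangle\ge\sum_i\Delta_i\bar\psi_i(\Delta_i)-\frac c4\norm\Delta_2^2-K_0\qquad\text{for all }u\in U\text{ with }\norm\Delta_\infty\le2R,
\end{equation}
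where $K_0=O(k\log n)$. Assume this event and the event of Lemma~\ref{lem:set} for $\eta=c^4/24$.

For every real $s$ we have $s\bar\psi_i(s)\ge cs^2-2s^4/c^3$. For $|s|\le c$ this follows from regularity, and for $|s|>c$ it follows from $|\psi|\le1$. Now let $u\in\cD_K$. Then $\norm\Delta_\infty\le2R$, so we may take $q_i=\Delta_i^2/(4R^2)$ in Lemma~\ref{lem:set}(b). This gives
\[
\sum_i\Delta_i^4\le3\eta\norm\Delta_2^2+8R^2K .
\]
Substituting both facts into \eqref{eq:local}, we obtain
\[
\langle G(u),\Delta\rangle\ge\frac c2\norm\Delta_2^2-K_0-16R^2K/c^3\qquad\text{for all }u\in\cD_K .
\]
Lemma~\ref{lem:descent} with $M=\sqrt n$ now finds a point $u'$ with $\norm{u'-u^*}_2^2\le K_1$, for a known $K_1=O(N\log^{2d+2}n)$. This is the first bound.

Let $\Lambda$ be the largest diagonal entry of the orthogonal projection onto $U$, so that $\norm\Delta_\infty^2\le\Lambda\norm\Delta_2^2$ on $U$. Suppose that $4\Lambda K_1\le c^2$. The ball of radius $\sqrt{K_1}$ around $u'$ in $U$ contains $u^*$, and each of its points has $\norm\Delta_\infty\le c$. On this ball, \eqref{eq:local} and regularity give $\langle G(u),\Delta\rangle\ge\frac c2\norm\Delta_2^2-K_0$. A second application of Lemma~\ref{lem:descent} yields $\norm\Delta_2^2=O(k\log n)$. Under the additional hypotheses of (iii) we have $\Lambda\le B^2k/(b^2n)$, so $4\Lambda K_1\le c^2$ holds when $C$ is large. This proves the second bound.\qed

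\subsection{Full Description of the Algorithm}

\begin{enumerate}
\item Find a point $u\in\cD_K$. For part (ii), go to step 4.
\item For $O(n\log n)$ steps, replace $u$ by the projection of $u+G(u)/n$ onto $\cD_K$. Call the result $u'$.
\item If $4\Lambda K_1\le c^2$, repeat step 2 with the ball $\{u\in U:\norm{u-u'}_2^2\le K_1\}$ in place of $\cD_K$.
\item Return any $\hat w$ with $X\hat w=u$.
\end{enumerate}

\section{Optimal Estimation under Hidden Intervals and Half-Lines}\label{sec:intervals}

The next two theorems hold for every design and every $w^*$, with no lower bound on $n$ in terms of $k$.

\begin{theorem}\label{thm:intervals}
Let $A\ge1$ and $\gamma>0$. Suppose that each $f_i$ is even and at most $A/2$, and that $f_i(z)\cosh z$ is nonincreasing for $z\ge0$. Suppose that each $S_i$ is an interval with $\alpha_i\ge\frac12+\gamma$. There is a $\poly(n,k,A)$-time algorithm, given only the samples and $A$, whose output satisfies
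\[
\norm{\hat w-w^*}_X\le O\big(A^3\log^3(An)\big)\cdot\sqrt{\frac{k}{\gamma^3n}}
\]
with probability at least $2/3$.
\end{theorem}

The densities $f_i$ are unknown and may all differ. They can be Gaussian or Laplace with any scale in $[1/A,1]$, or any mixture of these.

\begin{theorem}\label{thm:halflines}
Suppose that all $f_i$ equal one unknown density $e^{-W}$ with $1\le W''\le\kappa$. Suppose that $S_i=[\tau_i,\infty)$, where $\tau_i=-\infty$ is allowed, and that $\alpha_i\ge a$. There is a $\poly(n,k,\kappa,a^{-\kappa})$-time algorithm, given the samples, $a$ and $\kappa$, whose output satisfies
\[
\min_{s\in\R}\frac{\norm{X(\hat w-w^*)+s\mathbf 1}_2}{\sqrt n}\le\poly\big(\kappa,\log(n/a)\big)\cdot\sqrt{\frac{k}{a^\kappa n}}
\]
with probability at least $2/3$. If the noise is known to be standard Gaussian, the bound holds for $\norm{\hat w-w^*}_X$ with $\kappa=1$.
\end{theorem}

The shift $s$ is needed because an intercept cannot be separated from an unknown noise law.

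\subsection{Reweighted Descent}

Both theorems use three functions of the residual. The function $\chi$ detects residuals in a window. The test $\psi_0$ pulls toward the truth in proportion to the chance of landing in the window. The test $\psi_1$ pulls toward the truth when that chance is small.

\begin{definition}[\textsc{Test Triple}]
Let $R,V\ge1$. An $(R,V)$-triple consists of $V$-Lipschitz functions $\psi_0,\psi_1,\chi$ with $|\psi_0|,|\psi_1|\le V/(2R)$ and $0\le\chi\le V$, such that for every $i$ and every real $|\Delta|\le2R$, with $r=\eps_i+\Delta$,
\begin{align}
\E\big[\Delta\psi_0(r)-(\Delta\psi_0(r))^2/V\big]&\ge\Delta^2\,\E\chi(r),\tag{T1}\\
\E\big[\Delta\psi_1(r)-(\Delta\psi_1(r))^2/V\big]&\ge1-\E\chi(r).\tag{T2}
\end{align}
\end{definition}

Given a triple, we run the iteration of Lemma~\ref{lem:descent} on the polytope $\cD=\{u\in U:\norm{y-u}_\infty\le R\}$. At a point $u$ with residuals $r=y-u$, we solve the semidefinite program
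\begin{equation}\label{eq:sdp}
\max_{q\in\cW}\ \sum_iq_i\big(1-2\chi(r_i)\big),\qquad\cW=\{(x_i^TZx_i)_{i\le n}:Z\succeq0\}\cap[0,1]^n .
\end{equation}
With its maximizer $q$, we use the direction
\[
G(u)_i=\frac{3}{4R^2}\,\psi_0(r_i)+q_i\,\psi_1(r_i).
\]

\begin{lemma}\label{lem:master}
This algorithm runs in time $\poly(n,k,R,V)$. With probability at least $1-1/(20n)$, either $\norm\eps_\infty>R$ or its output satisfies $\norm{u-u^*}_2^2=O(R^2Vk\log^2(nRV))$.
\end{lemma}

\begin{proof}
Let $L=20\log(2nV)$ and $\lambda=1/(12LV)$.

\emph{One sample.} For real numbers $|\Delta|\le2R$ and $q\in[0,L]$, put $s=\Delta^2/(4R^2)$ and
\[
Y=\frac3{4R^2}\Delta\psi_0+q\Delta\psi_1+2(q-s)\chi,\qquad F_i(\Delta,q)=Y-q,
\]
where all three functions are evaluated at $\eps_i+\Delta$. Then $|Y|\le4LV$. Using $(q-s)^2\le L(q+s)$ and $\chi\le V$, we also have
\[
\lambda Y^2\le\frac3{4R^2}\frac{(\Delta\psi_0)^2}V+q\frac{(\Delta\psi_1)^2}V+(q+s)\chi .
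\]
By (T1) and (T2),
\[
\E[Y-\lambda Y^2]\ge3s\,\E\chi+q(1-\E\chi)+2(q-s)\E\chi-(q+s)\E\chi=q .
\]
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\E e^{-\lambda Y}\le e^{-\lambda q}$. That is, $\E e^{-\lambda F_i(\Delta,q)}\le1$.

\emph{Rank-one weights.} On the box $|\Delta|\le2R$, $v^2\le L$, the map $(\Delta,v)\mapsto F_i(\Delta,v^2)$ is $\poly(R,V,L)$-Lipschitz. By Lemma~\ref{lem:net}, with probability at least $1-1/(20n)$,
\begin{equation}\label{eq:rankone}
\sum_iF_i(\Delta_i,v_i^2)\ge-K\qquad\text{for all }\Delta,v\in U\text{ with }\norm\Delta_\infty\le2R,\ \norm v_\infty^2\le L,
\end{equation}
where $K=O(Vk\log^2(nRV))$. Fix such an outcome of the noise.

\emph{All weights.} Let $q\in\cW$ come from a matrix $Z$. Draw $v=Xg$ with $g\sim\cN(0,Z)$, so that $\E v_i^2=q_i\le1$. Let $\tilde v=v$ if $\norm v_\infty^2\le L$, and let $\tilde v=0$ otherwise. By Cauchy--Schwarz, $|q_i-\E\tilde v_i^2|\le(6ne^{-L/2})^{1/2}\le1/(4nV)$. The function $F_i$ is affine in $q$, with slope at most $4V$ in absolute value. Averaging \eqref{eq:rankone} over $\tilde v$ therefore gives $\sum_iF_i(\Delta_i,q_i)\ge-K-1$.

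\emph{The direction.} Suppose that $\norm\eps_\infty\le R$. Then $u^*\in\cD$, and every $u\in\cD$ has $\norm\Delta_\infty\le2R$. With $s_i=\Delta_i^2/(4R^2)$, the definitions give the identity
\[
\langle G(u),\Delta\rangle=\sum_iF_i(\Delta_i,q_i)+\sum_is_i+\sum_i(q_i-s_i)\big(1-2\chi(r_i)\big).
\]
The vector $s$ belongs to $\cW$, through a matrix of rank one. Since $q$ maximizes \eqref{eq:sdp}, the last sum is nonnegative. Hence $\langle G(u),\Delta\rangle\ge\norm\Delta_2^2/(4R^2)-K-1$. Lemma~\ref{lem:descent} with $M=V\sqrt n$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:intervals} and~\ref{thm:halflines}}

It remains to construct the triples. This is a one-dimensional calculation, carried out in Appendices~\ref{app:intervals} and~\ref{app:halflines}.

\begin{lemma}\label{lem:triple1}
In the setting of Theorem~\ref{thm:intervals}, let $R=\log(40An)$ and $0<h\le\gamma/(4A)$. Then $\Prob(\norm\eps_\infty>R)\le0.1$. There is an explicit $(R,V)$-triple, depending only on $A,h,R$, with $V=O(A^3R^2h^{-3})$.
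\end{lemma}

\begin{lemma}\label{lem:triple2}
In the setting of Theorem~\ref{thm:halflines}, there are a number $z_0$ and a known $R=O(\sqrt{\kappa\log(n/a)})$ with $\Prob(\norm{\eps-z_0\mathbf 1}_\infty>R)\le0.1$. The variables $\eps_i-z_0$ have an explicit $(R,V)$-triple, depending only on $a,\kappa,R$, with $V=a^{-\kappa}\poly(\kappa,\log(n/a))$. For standard Gaussian noise, $z_0$ is known.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
If $\gamma$ were known, Lemmas~\ref{lem:master} and~\ref{lem:triple1} with any $h\in[\gamma/(8A),\gamma/(4A)]$ would give the bound. We remove this knowledge by Lepski's method \cite{Lep91}. Run the algorithm with $h_j=2^{-j}/(8A)$ for $0\le j\le J=\lceil\log_2n\rceil$. Let $u^{(j)}$ be the outputs, and let $e_0\le e_1\le\cdots$ be the corresponding bounds on $\norm{u^{(j)}-u^*}_2$ from Lemma~\ref{lem:master}. Return $u^{(j)}$ for the least $j$ such that $\norm{u^{(j)}-u^{(l)}}_2\le2e_l$ for all $l>j$.

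Let $j^*\ge0$ be the least integer with $2^{-j^*}\le2\gamma$, so that $h_{j^*}\in[\gamma/(8A),\gamma/(4A)]$. With probability at least $0.85$, we have $\norm\eps_\infty\le R$ and the bounds $e_l$ hold for all $j^*\le l\le J$. If $j^*\le J$, then $j^*$ passes the test, so the output has error at most $3e_{j^*}$. If $j^*>J$, then $\gamma<1/n$. The theorem then follows from $\norm{u-u^*}_\infty\le2R$, which holds throughout $\cD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halflines}]
Append the column $\mathbf 1$ to $X$. Apply Lemma~\ref{lem:master} with the triple of Lemma~\ref{lem:triple2}, the true prediction $u^*+z_0\mathbf 1$ and the noise $\eps_i-z_0$. Discard the last coefficient. If $z_0$ is known, subtract $z_0\mathbf 1$ from the output instead, and project onto the span of the original columns.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first theorem of this section shows that the rates of Section~\ref{sec:intervals} are tight for Gaussian noise, and that the hypotheses on the sets in Theorem~\ref{thm:intervals} are needed. It is proved in Appendix~\ref{app:lower}.

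\begin{theorem}\label{thm:lower}
Let the noise be standard Gaussian and let $n\ge k$. There is an absolute constant $c>0$ such that every estimator has, on some instance and with probability greater than $1/3$, an error $\norm{\hat w-w^*}_X$ of at least
\begin{enumerate}
\item[(a)] $c\min\{\sqrt{k/(\gamma^3n)},\,(k/n)^{1/5}\}$, for intervals with $\alpha_i\ge\frac12+\gamma$ and $0\le\gamma\le\frac12$;
\item[(b)] $c\min\{\sqrt{k/(an)},\,1/\sqrt{\log(2/a)}\}$, for half-lines $[\tau_i,\infty)$ with $\alpha_i\ge a$;
\item[(c)] $\Phi^{-1}(1-a)$, for intervals with $\alpha_i\ge a$ and $a<\frac12$;
\item[(d)] a positive constant depending only on $a$, for unions of two intervals with $\alpha_i\ge a$ and $a<1$.
\end{enumerate}
For $k\ge2$, part (a) holds even if the $S_i$ are the sections of one convex subset of $\R^{k+1}$.
\end{theorem}

We do not know whether the rate $(k/n)^{1/5}$ at $\gamma=0$ can be attained by the methods of this paper.

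The second theorem shows that Theorem~\ref{thm:main}(ii) cannot be made polynomial in $1/\eta$, even when different locations are separated by a polynomial amount. In particular, regularity cannot be dropped from Theorem~\ref{thm:main}(iii). It is proved in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
There is an identifiable noise class $\cQ$ with the following two properties. First, $\norm{p-\tilde p(\cdot-t)}_1=\Omega(|t|^{15})$ for all $p,\tilde p\in\cQ$ and $|t|\le1$. Second, suppose that an algorithm runs in time $\poly(n,k,1/\eta)$ and achieves $\norm{\hat w-w^*}_X^2\le\eta$ with probability $2/3$ on every design with $n\ge\poly(k,1/\eta)$. Then \textsc{GapSVP} can be approximated within polynomial factors in quantum polynomial time.
\end{theorem}

\appendix

\section{Proofs Omitted from the Main Text}

\subsection{A Useful Concentration Result}

\begin{lemma}\label{lem:net}
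Let $\Theta\subseteq[-M,M]^2$ be a box. Let $F_1,\dots,F_n$ be independent random functions on $\Theta$, each $M$-Lipschitz in the $\ell_\infty$ norm, with $\E e^{-\lambda F_i(\theta)}\le1$ for all $\theta\in\Theta$. With probability at least $1-1/(20n)$, all $\Delta,v\in U$ with $(\Delta_i,v_i)\in\Theta$ for every $i$ satisfy
\[
\sum_iF_i(\Delta_i,v_i)\ge-1-\frac{2k\log(1+2nM^2)+\log(20n)}{\lambda}.
\]
\end{lemma}

\begin{proof}
The pairs $(\Delta,v)$ lie in an $\ell_\infty$ ball of radius $M$ in a space of dimension at most $2k$. By comparing volumes, a maximal $1/(nM)$-separated set of such pairs has at most $(1+2nM^2)^{2k}$ elements. For each element, Markov's inequality gives $\Prob(\sum_iF_i<-z/\lambda)\le e^{-z}$. Take a union bound. Moving to the nearest element changes the sum by at most $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

For the first family, let $a=2\Phi(\frac12)-1>0.38>1/e$. Every $p\in\cQ(\cF)$ is at most $\varphi/a$, and equals $\beta\varphi$ on $[-\frac12,\frac12]$ for a constant $\beta\ge1$. Suppose that $p$ and $p(\cdot-t)$ both lie in the class, with $t>0$. If $t<1$, then $\varphi$ and $\varphi(\cdot-t)$ are proportional on $(t-\frac12,\frac12)$, which is false. If $t\ge1$, evaluating $p(\cdot-t)$ just to the left of $t+\frac12$ gives $\varphi(\frac12)\le\varphi(\frac32)/a$. This means $a\le1/e$, which is also false.

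For regularity take $\psi(r)=r(\frac14-|r|)_+$. For $|\Delta|\le\frac14$,
\[
\Delta\,\E\psi(\eps+\Delta)=2\beta e^{-\Delta^2/2}\int_0^{1/4}\psi(z)\varphi(z)\,\Delta\sinh(z\Delta)\,dz=\Omega(\Delta^2).
\]

For the second family, the closure of every interval contains $0$. So for every $p\in\cQ(\cF)$, the ratio $p/\varphi$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Suppose that $\tilde p=p(\cdot-t)$ also lies in the class, with $t>0$. On $(0,t)$, the ratio $\tilde p/\varphi$ is nonincreasing while $\tilde p/\varphi(\cdot-t)$ is nondecreasing. This forces $\tilde p=0$ on $(0,t)$. By monotonicity, $\tilde p$ then vanishes on $(0,\infty)$ and on $(-\infty,t)$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:triple1}}\label{app:intervals}

Let $p$ be the density of $\eps_i$, and note that $h\le1/(8A)$. Since $f_i\le A/2$ is even and $\alpha_i\ge\frac12+\gamma$, the interval $T_i$ contains $[-h,h]$. Hence $p\le A$, and $p$ is even on $[-h,h]$. Also, $p(z)\cosh z$ is nondecreasing for $z\le0$ and nonincreasing for $z\ge0$. In particular,
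\begin{equation}\label{eq:decay}
p(\pm(z+s))\le p(\pm z)/\cosh s\qquad\text{for }z,s\ge0 .
\end{equation}
This gives $\Prob(|\eps_i|>R)\le4Ae^{-R}=1/(10n)$. Since $\int_0^\infty ds/\cosh s=\pi/2$, it also gives $1\le2Az+\frac\pi2(p(z)+p(-z))$. Therefore
\begin{equation}\label{eq:peak}
p(z)+p(-z)\ge0.47\qquad\text{for }0\le z\le1/(8A),
\end{equation}
and so $p\ge1/5$ on $[-h,h]$.

Let $\omega(r)=h^{-3}(1-|r|/h)_+$. Let $g$ be the odd function equal to $r/h^3$ on $[0,h]$, to $r^{-2}$ on $[h,1]$, and to $1$ on $[1,\infty)$. With $Q=5040A^2$, define
\[
\chi(r)=Q\,\omega(r)r^2,\qquad\psi_0(r)=12RQ\,\omega(r)r,\qquad\psi_1(r)=32A\,g(r).
\]
Let $V$ be a large multiple of $A^3R^2h^{-3}$. Then the size and Lipschitz conditions hold, and $\psi_0^2\le V\chi$. Since $\E g(r)^2\le1+2Ah^{-3}$, we also have $\E(\Delta\psi_1)^2\le V$. It is therefore enough to prove
\[
\Delta\,\E\psi_0\ge2\Delta^2\,\E\chi\qquad\text{and}\qquad\Delta\,\E\psi_1\ge2-\E\chi .
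\]
By reflection we may assume $\Delta\ge0$. For $z\ge0$, let $p_\pm(z)=p(\pm z-\Delta)$ be the density of $r$ at $\pm z$.

\paragr{The first inequality.} For $0\le z\le h$, symmetry on $[-h,h]$ gives $p_+(z)=p(-|z-\Delta|)$. Hence $p_+(z)\cosh(z-\Delta)\ge p_-(z)\cosh(z+\Delta)$. Expanding both sides,
\[
p_+(z)-p_-(z)\ \ge\ (p_+(z)+p_-(z))\tanh z\tanh\Delta\ \ge\ (p_+(z)+p_-(z))\frac{z\Delta}{6R},
\]
where we used $\tanh s\ge s/(1+s)$. Multiplying by $\Delta\psi_0(z)$ and integrating over $[0,h]$ proves the inequality.

\paragr{The second inequality.} Let $\rho=p(-\Delta)$. For $0\le z\le h$, we have $p_+(z)\ge\rho$ if $z\le\Delta$, and $p_+(z)\ge1/5$ otherwise. In both cases $p_+(z)\ge\rho/(5A)$. Since $\int_0^h\omega(z)z^2dz=1/12$, we get $\E\chi\ge84A\rho$.

Write $\Delta\E g(r)=\Delta\int_0^\infty g\,(p_+-p_-)$ as a positive part minus a negative part. The integrand can be negative only for $z>\Delta$. There, by \eqref{eq:decay}, it is at least $-\rho g(z)/\cosh z\ge-2\rho/z^2$. So the negative part is at most $2\rho$.

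We claim that the positive part is at least $1/(16A)$ whenever $\rho\le0.1$. In that case $\Delta>h$, and there are two possibilities.
\begin{itemize}
\item If $\Delta\le1/(8A)$, then \eqref{eq:peak} gives $p(\Delta)\ge0.37$. Hence $p_+-p_-\ge1/4$ on $[\Delta,2\Delta]$, where $g(z)=z^{-2}$. This interval contributes at least $1/8$.
\item If $\Delta>1/(8A)$, we use that $g\ge1$ on $[h,\infty)$. By \eqref{eq:decay}, $\Prob(r<0)\le\pi\rho/2$. So $\int_h^\infty(p_+-p_-)\ge1-Ah-\pi\rho\ge1/2$, and the positive part is at least $\Delta/2$.
\end{itemize}
Thus $\Delta\E g\ge(1-10\rho)/(16A)-2\rho$ for every value of $\rho$. Multiplying by $32A$ gives $\Delta\E\psi_1\ge2-84A\rho\ge2-\E\chi$.\qed

\subsection{Proof of Lemma~\ref{lem:triple2}}\label{app:halflines}

A translation of the noise only changes $z_0$, so we may assume that $f=e^{-W}$ has its mode at $0$. Then $f(z)\le f(0)e^{-z^2/2}$, and hence $f(0)\ge1/\sqrt{2\pi}$. For $z\ge0$, the bounds on $W''$ and the convexity of $W$ give
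\begin{equation}\label{eq:W}
e^{-W'(z)^2/2}\le\frac{f(z)}{f(0)}\le e^{-W'(z)^2/(2\kappa)},\qquad\int_z^\infty f\le\frac{f(z)}{f(0)}\int_0^\infty f<\frac{f(z)}{f(0)} .
\end{equation}

\paragr{The window.} Put
\[
\theta_0=\sqrt{2\kappa\log(1/a)},\quad h=\frac1{2\kappa(1+\theta_0)},\quad\theta=\theta_0+2\kappa h,\quad\omega(r)=(1-|r|/h)_+\,e^{\theta r}.
\]
Then $h\le\frac12$ and $\theta h\le\frac12$. Let $z_1$ solve $W'(z_1)=\theta$. The function $r\mapsto e^{\theta r}f(z+r)$ is increasing on $[-h,h]$ for $z=z_1-h$, and decreasing there for $z=z_1+h$. By continuity, some $z_0\in[z_1-h,z_1+h]$ satisfies
\begin{equation}\label{eq:root}
\int\omega(r)\,r\,f(z_0+r)\,dr=0 .
\end{equation}
For standard Gaussian noise, $z_0=\theta$.

On $[z_0-h,z_0+h]$ we have $\theta_0\le W'\le\theta_0+2/(1+\theta_0)$, so $W'^2\le\theta_0^2+8$. By \eqref{eq:W}, $f\ge f_0:=a^\kappa e^{-4}/\sqrt{2\pi}$ on this interval. Again by \eqref{eq:W}, the mass of $f$ above $z_0-h$ is less than $a$. So every $T_i$ contains $[z_0-h,\infty)$. Finally, $0\le z_0\le\theta_0+2$ and $\Prob(|\eps_i|>z)\le2e^{-z^2/2}/a$. We may thus take $R=\theta_0+2+\sqrt{2\log(20n/a)}$.

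Let $p$ be the density of $\eps_i-z_0$, and let $r=\eps_i-z_0+\Delta$. Then $p\ge f_0$ on $[-h,h]$, and $p(z+s)\le p(z)e^{-s^2/2}$ for $z\ge-h$ and $s\ge0$. Let $g(r)=\min\{1,r_+/h\}$, and put
\[
b=\frac{f_0h}6,\qquad Q_1=\frac3{2hb},\qquad Q=\frac{20}{h^3}\Big(\frac1{f_0}+4RQ_1\Big),
\]
\[
\chi(r)=Q\,\omega(r)r^2,\qquad\psi_0(r)=4RQ\,\omega(r)r,\qquad\psi_1(r)=Q_1(g(r)-b).
\]
Let $V$ be a large multiple of $R^2Q$, so that $V=O(R^3h^{-5}a^{-\kappa})$. Then the size and Lipschitz conditions hold, $\psi_0^2\le V\chi$, and $V\ge6RQ_1$.

\paragr{Proof of (T1).} Let $\ell(z)=p(z-\Delta)/f(z_0+z)$ for $|z|\le h$. If $\Delta\ge0$, then $\ell(z)e^{-\Delta z}$ is nondecreasing, because $W''\ge1$ and the indicator of $T_i$ is nondecreasing. If $\Delta\le0$, it is nonincreasing, because the indicator equals $1$ at all the points involved. In both cases,
\[
\Delta z\,(\ell(z)-\ell(0))\ \ge\ |\Delta z|\big(1-e^{-|\Delta z|}\big)\ell(z)\ \ge\ \frac{\Delta^2z^2}{2R}\,\ell(z).
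\]
Multiply by $4RQ\,\omega(z)f(z_0+z)$ and integrate. The term with $\ell(0)$ vanishes by \eqref{eq:root}. We obtain $\Delta\E\psi_0\ge2\Delta^2\E\chi$. Together with $\psi_0^2\le V\chi$, this gives (T1).

\paragr{Proof of (T2).} Let $\bar g=\E g(r)$. Since $(g-b)^2\le g+b$ and $V\ge6RQ_1$, the left side of (T2) is at least
\[
I:=Q_1\big[\Delta(\bar g-b)-|\Delta|(\bar g+b)/3\big].
\]
The integral of $\omega(z)z^2$ over either half of $[-h,h]$ is at least $h^3/20$.

If $\Delta\ge0$, then $\bar g\ge f_0h/2=3b$, so $I\ge\Delta/h$. This suffices when $\Delta\ge h$. When $0\le\Delta<h$, the density of $r$ is at least $f_0$ on $[0,h]$, so $\E\chi\ge1$.

If $\Delta<0$, let $\rho=p(-\Delta)$. Then $\bar g\le\Prob(r>0)\le\rho\sqrt{\pi/2}$, so $I\ge|\Delta|/h-4RQ_1\rho$. The density of $r$ is at least $\rho$ on $[-h,0]$, so $\E\chi\ge\rho/f_0+4RQ_1\rho$. Hence $I+\E\chi\ge|\Delta|/h+\rho/f_0$. The first term is at least $1$ if $|\Delta|\ge h$, and the second is at least $1$ otherwise.\qed

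\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use one observation throughout. Let $S$ be a random set and let $s(z)=\Prob(z\in S)$. Then the density proportional to $\varphi(z-t)s(z)$ is a mixture of the laws $\cN(t,1)$ conditioned on $S$, where each set is reweighted by its mass. So the adversary can produce this density by choosing the sets at random.

\paragr{Reduction for (a) and (b).} Let $(P_t)_{|t|\le\delta}$ be an exponential family with natural parameter $t$, whose sufficient statistic has variance at most $J$. Suppose that each $P_t$ is a mixture of allowed truncations of $\cN(t,1)$, and that $J\delta^2\le k/(100n)$. We show by Assouad's method that the error is at least $\delta/13$ with probability greater than $1/3$.

Take any design with $\norm{x_i}_1\le2$ and $\frac1{4k}I\preceq\frac1nX^TX\preceq\frac4kI$. The coordinate vectors, repeated almost equally often, are one example. Draw $w^*$ uniformly from $\{\pm\delta/2\}^k$, and draw $y_i$ from $P_{w^{*T}x_i}$. The laws of the data for two vectors that differ in one sign have Kullback--Leibler divergence at most $2J\delta^2n/k\le1/50$. So their total variation distance is at most $0.1$, and each sign is guessed wrongly with probability at least $0.45$. With probability at least $0.35/0.9>1/3$, at least $k/10$ signs are wrong. In that case $\norm{\hat w-w^*}_X^2\ge\delta^2/160$.

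For $k\ge2$ we may take the $x_i$ to be distinct unit vectors close to the coordinate vectors. They are extreme points of the unit ball. So for any intervals $S_i$, the convex hull of $\bigcup_i\{x_i\}\times S_i$ has section exactly $S_i$ at $x_i$. This proves the last claim of the theorem.

The untruncated family $\cN(t,1)$ has $J=1$. It proves (a) for $\gamma>\frac14$ and (b) for $a>\frac12$.

\paragr{Part (a).} Let $\gamma\le\frac14$, $\delta\le\frac1{20}$ and $b=3\gamma+4\delta$. Let $\zeta$ be the odd function equal to $z$ on $[0,b]$, to $2b-z$ on $[b,2b]$, and to $0$ beyond $2b$. Define
\[
P_t(z)\ \propto\ \varphi(z)\,e^{t\zeta(z)-2\delta(|z|-b)_+}\ \propto\ \varphi(z-t)\,s_t(z),\qquad s_t(z)=e^{t(\zeta(z)-z)-2\delta(|z|-b)_+}.
\]
The function $s_t$ equals $1$ on $[-b,b]$ and is nonincreasing as $z$ moves away from this interval. It is at least $e^{-4\delta|z|}$, so it exceeds $\frac12$ for $|z|\le T:=1/(6\delta)$. For $\xi$ uniform in $[0,1]$, let
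\[
S=\{z\le0:s_t(z)\ge\xi\}\cup\{z\ge0:s_t(z)\ge1-\xi\}.
\]
This is an interval, and $\Prob(z\in S)=s_t(z)$. It contains $[-T,b]$ or $[-b,T]$. Its mass under $\cN(t,1)$ is therefore at least
\[
\Phi(b-\delta)-\Phi(\delta-T)\ \ge\ \Big(\frac12+\gamma+\delta\Big)-\frac1{2(T-\delta)^2}\ \ge\ \frac12+\gamma,
\]
where we used $\Phi(z)\ge\frac12+\frac z3$ on $[0,1]$. The density $P_t$ is at most $2\varphi(0)<1$, so we may take $J=\int\zeta^2=4b^3/3$. The condition $J\delta^2\le k/(100n)$ holds when $\delta$ is a small multiple of the minimum in (a).

\paragr{Part (b).} Let $a\le\frac12$ and $z_a=\Phi^{-1}(1-a)\le\sqrt{2\log(1/a)}$. Let $\delta\le1/(1+z_a)$ and $b=z_a-\delta$. Define
\[
P_t(z)\ \propto\ \varphi(z)\,e^{t(z-b)_+-\delta(b-z)_+}\ \propto\ \varphi(z-t)\,s_t(z),\qquad s_t(z)=e^{-(\delta-t)(b-z)_+}.
\]
The function $s_t$ is the distribution function of a threshold $\tau\in[-\infty,b]$. Each half-line $[\tau,\infty)$ has mass at least $a$ under $\cN(t,1)$. By Jensen's inequality, $\int\varphi(z-t)s_t(z)dz\ge e^{-2\delta(1+z_a)}\ge e^{-2}$. So the second moment of $(z-b)_+$ under $P_t$ is at most
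\[
e^2\int_0^\infty z^2\varphi(z+z_a-2\delta)\,dz\ \le\ e^4\int_0^\infty z^2e^{2z}\varphi(z+z_a)\,dz=O(a).
\]
The last step holds because the overshoot of a standard normal variable above $z_a\ge0$ is stochastically smaller than its overshoot above $0$. Hence $J=O(a)$, and $\delta$ may be a small multiple of the minimum in (b).

\paragr{Part (c).} Let all $x_i$ equal the first coordinate vector, and let $\delta=\Phi^{-1}(1-a)$. Consider the density
\[
P(z)\ \propto\ \varphi(z)e^{-\delta|z|}\ \propto\ \varphi(z-\delta)\,s(z),\qquad s(z)=e^{-2\delta z_+}.
\]
It is a mixture of truncations of $\cN(\delta,1)$ to sets $(-\infty,\tau]$ with $\tau\ge0$. Each of these has mass at least $\Phi(-\delta)=a$. Since $P$ is even, it also arises from $\cN(-\delta,1)$. So the two locations $\pm\delta$ cannot be distinguished, and for one of them the error is at least $\delta$ with probability at least $\frac12$.

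\paragr{Part (d).} Choose $T$ so that $[-T,T]$ has mass at least $(1+a)/2$ under $\cN(t,1)$ for all $|t|\le1$. Split this interval into $m$ cells of length at most $(1-a)/2$. Let $\delta=\min\{1,1/(2Tm)\}$ and $s(z)=e^{-2\delta z_+}$, so that $m(1-s)\le1$ on $[-T,T]$. Pick a cell uniformly at random, and pick $\xi$ uniformly in $[0,1]$. Let $S$ be $[-T,T]$ without the points of that cell at which $m(1-s(z))>\xi$. Since $s$ is monotone, $S$ is a union of two intervals. Its mass is at least $a$, and $\Prob(z\in S)=s(z)$ on $[-T,T]$. So the even density proportional to $\varphi(z)e^{-\delta|z|}\mathbf 1\{|z|\le T\}$ arises from both $\cN(\delta,1)$ and $\cN(-\delta,1)$. We conclude as in (c).\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the main theorem of \cite{BRST21}, rescaled to standard normal covariates. Let $s$ be a uniformly random unit vector in $\R^k$ and let $\sigma=1/\poly(k)$. A \emph{planted} sample is a pair $(x,z)$ with $x\sim\cN(0,I)$ and $z=\sqrt k\,s^Tx+e\bmod1$, where $e\sim\cN(0,\sigma^2)$. In a \emph{null} sample, $z$ is uniform and independent of $x$. A polynomial-time algorithm that distinguishes planted from null samples with constant advantage gives a quantum polynomial-time algorithm for \textsc{GapSVP} with a polynomial approximation factor.

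\paragr{The class.} Let $\cQ$ consist of the densities $p\le e^{-|z|}$ for which there is a number $\beta\ge|\int zp(z)dz|^5$ such that $p(z)+\beta|z|$ has a $1$-Lipschitz derivative. In words, the noise may be biased only if it has a cusp at $0$. These conditions are jointly convex in $(p,\beta)$. A second difference at $0$ shows that $\beta$ is bounded, so the conditions are preserved under $L^1$ limits. Thus $\cQ$ is a noise class.

Suppose that $p$ and $p(\cdot-t)$ lie in $\cQ$ with $t\ne0$. Each is smooth away from $0$, so neither has a cusp. Then both have mean $0$, which is impossible. Hence $\cQ$ is identifiable.

Now let $0<|t|\le1$ and $\tau=\norm{p-\tilde p(\cdot-t)}_1$. By Cauchy--Schwarz, the means of $p$ and $\tilde p(\cdot-t)$ differ by $O(\sqrt\tau)$. So either $\tau=\Omega(t^2)$, or one of $p,\tilde p$ has mean at least $|t|/3$ in absolute value. By symmetry, say it is $p$. Its cusp then has $\beta\ge2h$, where $h=\frac12(|t|/3)^5$. On $[-h,h]$, the difference $p-\tilde p(\cdot-t)$ equals $-\beta|z|$ plus an affine function, up to an error of at most $z^2$. The $L^1$ distance on $[-h,h]$ from $|z|$ to the affine functions is $h^2/2$. Hence $\tau\ge\beta h^2/2-2h^3/3\ge h^3/3$.

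\paragr{The reduction.} Let $k$ be large and $\eta=k^{-6}$. Let $n=\poly(k)$, with $n\ge k^2$, be enough samples for the assumed algorithm, and let $\sigma=1/(nk)$. Let $m$ be the $1$-periodic function equal to $z^2-z+\frac16$ on $[0,1]$. It has mean $0$ and is $1$-Lipschitz. Its second derivative is the constant $2$, minus an atom of mass $2$ at each integer.

Given $(x,z)$, draw $\rho$ uniformly from $[1,1+1/k]$. Output $x'=\rho x$, and a response $y$ with density proportional to
\[
\varphi(y)\big(1+k^{-6}\,m(k^2y/\rho-z)\big).
\]
By the Fourier series of $m$, the normalizing constant is $1\pm e^{-\Omega(k^4)}$.

Suppose that the samples are planted, and put $w^*=k^{-3/2}s$. With probability $1-o(1)$, all $n$ covariates satisfy $\norm{x'}_2^2\le4k$, and $\frac1nX^TX\succeq\frac12I$. Condition on such covariates, and consider one sample. The conditional density of $\rho$ is proportional to $\rho^{-k}e^{-\norm{x'}_2^2/(2\rho^2)}$ on an interval of length $1/k$, so it is $O(k)$. The prediction $u=w^{*T}x'$ satisfies $|u|\le2/k$, and
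\[
k^2y/\rho-z\equiv k^2(y-u)/\rho-e\pmod1 .
\]
Up to total variation distance $O(\sigma)+e^{-\Omega(k^4)}=o(1/n)$, the residual $y-u$ therefore has the density
\[
p(r)\ \propto\ \varphi(r+u)\big(1+k^{-6}\bar m(r)\big),\qquad\bar m(r)=\E\big[m(k^2r/\rho)\mid x'\big].
\]

We check that $p\in\cQ$. We have $|\bar m|\le1$ and $|\bar m'|\le k^2$. The second derivative of $\bar m$ has an atom of mass $-2k^2\E[1/\rho\mid x']$ at $0$. For each integer $j\ne0$ there is a contribution of mass $O(k^2)$ at the random point $j\rho/k^2$, whose density is $O(k^3/|j|)$. A point reached by the index $j$ is reached by $O(1+|j|/k)$ indices, all of comparable size. So apart from the atom at $0$, we have $|\bar m''|=O(k^5)$.

It follows that $p''$ is an atom $-2\beta$ at $0$ with $\beta=\Theta(k^{-4})$, plus a function bounded by $\norm{\varphi''}_\infty+O(1/k)<1$. The mean of $p$ is $O(1/k)$, so its fifth power is below $\beta$ in absolute value. Also $p(r)\le e^{-|r|}$, because $\varphi(r)\le0.66\,e^{-|r|}$. Thus $p\in\cQ$.

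With probability at least $2/3-o(1)$, the assumed algorithm therefore returns $\hat w$ with $\norm{\hat w-w^*}_2\le2k^{-3}$. On a fresh planted sample $(x,z)$, the number $k^2\hat w^Tx$ is then within $0.01$ of $z$ modulo $1$ with probability $1-o(1)$. On null samples this event has probability $0.02$. This is a distinguisher with constant advantage.\qed

\end{document}
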